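# THE KNOWLEDGE GRADIENT CAN PLAY ROCK-PAPER-SCISSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expected improvement methods for ranking and selection (R&S) are compared with the optimal computing budget allocation (OCBA) through their limiting sampling ratios. We ask whether these limits exist when beliefs about the designs are correlated. For the knowledge gradient (KG) policy, they need not. Given any symmetric two-player game, we construct an R&S problem, with normal output and a low-rank normal prior, on which KG asymptotically carries out fictitious play in that game. Rock-paper-scissors gives a problem where, for an open set of true parameter values, the sampling ratios almost surely cycle forever. The amplitude can be made arbitrarily large. A coordination game gives a problem where the allocation converges to a random limit.

## 1 INTRODUCTION

We study the existence of asymptotic sampling ratios in ranking and selection (R&S), the problem of finding the best of finitely many designs by simulation. Let $N^n_x$ be the number of times design $x$ is simulated in the first $n$ runs. The OCBA methodology (Glynn and Juneja 2004, Chen and Lee 2010) prescribes values for the ratios $N^n_x/N^n_y$. Ryzhov (2015, 2016) found the limits of these ratios for expected improvement (EI) methods under independent beliefs, and related them to the OCBA values. His argument replaces the estimated means by the true ones, analyzes the resulting deterministic policy, and then shows that noise does not change the limit.

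One of those methods is the knowledge gradient (KG) policy of Frazier, Powell, and Dayanik (2008). Under independent beliefs, Li and Gao (2022) give finite-time bounds on its allocation, and Yang, Gao, and Ho (2023) find the exponential rate at which its posterior probability of error vanishes. Other variants of EI have been designed to reach optimal ratios (Qin, Klabjan, and Russo 2017, Chen and Ryzhov 2019).

Much of the appeal of KG, however, lies in its ability to use correlated beliefs (Frazier, Powell, and Dayanik 2009), including the low-rank beliefs that come from regression models (Negoescu, Frazier, and Powell 2011). KG is known to be consistent in that setting, but to our knowledge the existence of its sampling ratios has not been examined. One would expect them to exist, since the model is normal and correctly specified and the estimates converge. Other greedy rules for linear models do settle down. The algorithm of Wynn (1970) approaches the D-optimal designs, and so does LinUCB when the gaps are small (Liu, Tan, and Xu 2026).

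We show that KG can instead reproduce fictitious play (Brown 1951) in an arbitrary symmetric game (Theorem 1). Fictitious play is known to cycle in some games (Shapley 1964, Gaunersdorfer and Hofbauer 1995), and we prove that KG inherits this behavior with probability one (Theorem 2). For every $r>1$, there is a problem with a unique best design and unit noise variance in which two designs $x,y$ satisfy
$$\liminf_{n\to\infty}\frac{N^n_x}{N^n_y}=\frac1r,\qquad \limsup_{n\to\infty}\frac{N^n_x}{N^n_y}=r^2$$
almost surely. In this problem the posterior probability of error has no limiting exponential rate either. The cycling persists when the true parameter is perturbed, so it is not caused by ties.

Section 2 defines the model and the policy. Section 3 proves the main results. Section 4 works out two examples, and Section 5 discusses limitations.

## 2 RANKING AND SELECTION WITH LINEAR BELIEFS

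There are $M$ designs, with values $\mu_x=b_x+a_x^\top\beta$. The numbers $b_x$ and vectors $a_x$ are known, and the $a_x$ span $\mathbb R^d$. The prior is $\beta\sim\mathcal N(\beta^0,\Sigma^0)$, with $\Sigma^0$ positive definite. Any normal prior on $\mu$ can be written this way, with $d$ equal to the rank of its covariance matrix. "Every prior" will mean every choice of $(\beta^0,\Sigma^0)$.

Simulating design $x^n$ returns $Y^{n+1}=\mu_{x^n}+\xi^{n+1}$. The noise $\xi^{n+1}$ is standard normal and independent of the history $\mathcal F^n$, which includes $x^n$. The posterior is $\mathcal N(\beta^n,\Sigma^n)$. With $\theta^n_x=b_x+a_x^\top\beta^n$, it satisfies
$$V^n:=(\Sigma^n)^{-1}=(\Sigma^0)^{-1}+\sum_xN^n_xa_xa_x^\top,\qquad \beta^{n+1}=\beta^n+\Sigma^{n+1}a_{x^n}\left(Y^{n+1}-\theta^n_{x^n}\right).\tag{1}$$

The KG policy simulates a design that maximizes the predicted one-step gain in $\max_y\theta_y^n$, namely
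$$\nu^n_x=\mathbb E\max_y\left(\theta^n_y+\frac{a_y^\top\Sigma^na_x}{\sqrt{1+a_x^\top\Sigma^na_x}}\,\xi\right)-\max_y\theta^n_y.\tag{2}$$
The expectation is over a standard normal $\xi$. Ties may be broken by any rule.

As in Ryzhov (2015), we analyze the policy with the true $\beta$ held fixed. We assume that the best design $x^*$ is unique. "Eventually" means almost surely for all $n$ beyond some random time. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_i$ for coordinate vectors.

## 3 SAMPLING RATIOS FOR THE KG POLICY

We first reduce (2) to a simple index. We then build a problem in which this index encodes a given game. Finally, we show that noise drives the policy away from an unstable equilibrium of the game.

### 3.1 Index Form of the KG Policy

The consistency result of Frazier, Powell, and Dayanik (2009) is Bayesian. We need a version that holds for each fixed $\beta$.

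**Proposition 1** Under KG, $\Sigma^n\to0$ and $\beta^n\to\beta$ almost surely.

*Proof.* Let $\bar\xi^n_x$ be the average noise observed at design $x$, or zero if $N_x^n=0$. Then
$$\beta^n-\beta=\Sigma^n(\Sigma^0)^{-1}(\beta^0-\beta)+\sum_x\left(N^n_x\Sigma^na_x\right)\bar\xi^n_x.$$
The vector $N^n_x\Sigma^na_x$ minimizes $v^\top(\Sigma^0)^{-1}v+\sum_yN^n_y(a_y^\top v-1_{\{y=x\}})^2$ over $v$. It is thus a weighted least squares solution of a fixed linear system of full column rank. Such a solution lies in the convex hull of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle 1990), so it is bounded in $n$. By the strong law, $\bar\xi^n_x$ either tends to zero or is eventually constant, according to whether $N_x^n\to\infty$. Hence $\beta^n$ is bounded, and $\beta^n\to\beta$ provided that $\Sigma^n\to0$.

The matrices $\Sigma^n$ decrease to a limit $\Sigma^\infty$. If $y$ is simulated infinitely often, then $a_y^\top\Sigma^na_y\le1/N^n_y$ gives $\Sigma^\infty a_y=0$ and $\nu^n_y\to0$. Eventually only such designs are chosen, so $\nu^n_x\to0$ for every $x$.

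Pass to the limit in (2) along a subsequence on which $\theta^n$ converges. The limit is zero only if Jensen's inequality is an equality, which forces all the coefficients of $\xi$ to agree. So $a_y^\top\Sigma^\infty a_x$ does not depend on $y$. It vanishes for some $y$, and therefore $\Sigma^\infty=0$. ∎

Define the index
$$I^n_x=\min_{y\ne x^*}\frac{\theta^n_{x^*}-\theta^n_y}{\left|(a_y-a_{x^*})^\top\Sigma^na_x\right|}.\tag{3}$$
It is small when simulating $x$ can move some estimated gap by a large fraction of its size. By Proposition 1, $\min_xI^n_x\to\infty$.

**Proposition 2** There is a deterministic $K$ such that, eventually, $I^n_{x^n}\le(1+K\|\Sigma^n\|)\min_xI^n_x+K$.

*Proof.* Eventually, all numerators in (3) lie in a fixed interval $[\Delta_-,\Delta_+]\subset(0,\infty)$. With $\phi$ the standard normal density, let
$$h(z)=\frac{\mathbb E(\xi-z)^+}{z}=\frac{\phi(z)}{z}\int_0^\infty te^{-zt-t^2/2}\,dt.$$
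Then $e^{z^2/2}h(z)$ is decreasing on $(0,\infty)$.

Subtract the term for $x^*$ inside the maximum in (2). This writes $\nu^n_x$ as the expected maximum of $M-1$ terms of the form $(s\xi-\Delta)^+$, each with mean $\Delta h(\Delta/|s|)$. Setting $z_x=I^n_x\sqrt{1+a_x^\top\Sigma^na_x}$, we obtain
$$\Delta_-h(z_x)\le\nu^n_x\le M\Delta_+h(z_x).$$
Since $x^n$ maximizes $\nu_x^n$, it follows that $z_{x^n}^2\le\min_xz_x^2+2\log(M\Delta_+/\Delta_-)$. This implies the claim. ∎

As a first consequence, correlations of full rank do not change the ratios found by Ryzhov (2015).

**Corollary 1** If $d=M$, then $N^n_x/N^n_y\to\Delta_y/\Delta_x$ almost surely, where $\Delta_x=|\mu_x-\max_{y\ne x}\mu_y|$.

*Proof.* We may take $a_x=e_x$. Every $N^n_x\to\infty$ by Proposition 1, and the entry $\Sigma^n_{yx}$ equals $1_{\{y=x\}}/N^n_x$ up to an error of order $1/(N^n_xN^n_y)$. Thus $I^n_x\sim N^n_x\Delta_x$. Applying Proposition 2 at the last time $x$ was simulated gives $N^n_x\Delta_x\le(1+o(1))N^n_y\Delta_y$ for all $x,y$. ∎

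This argument works because, to first order, simulating a design changes only its own index. When $d<M$, it also changes the indices of other designs. We now show that these interactions can be prescribed freely.

### 3.2 A Problem Built from a Game

Let $L$ be a real $m\times m$ matrix, $m\ge2$, where $L_{ij}$ is the cost of playing strategy $i$ against strategy $j$. *Fictitious play* chooses, at time $n$, a strategy $i$ that minimizes $(Lq^n)_i$, where $q^n$ is the empirical distribution of its own past choices.

We represent strategy $j$ by an orthonormal basis $\mathcal B_j$ of $\mathbb R^d$, where $d\ge\max(m,4)$. We require three properties:

- **(B1)** Every entry of every basis vector is $\pm d^{-1/2}$.
- **(B2)** Vectors from different bases have inner product $\pm d^{-1/2}$.
- **(B3)** The sum of the vectors in $\mathcal B_j$ is $\pm\sqrt d$ times a vector in $\mathcal B_{j+1}$, with indices modulo $m$.

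Bases with (B1) and (B2) are classical (Cameron and Seidel 1973), and a simple construction suffices here. Let $\mathbb F$ be the smallest field of characteristic two with at least $m$ elements, and let $\operatorname{Tr}$ be its trace to the two-element field. Put $d=|\mathbb F|^2$ and label the coordinates by $(s,t)\in\mathbb F^2$. Choose distinct $\alpha_1,\dots,\alpha_m\in\mathbb F$, and let $\mathcal B_j$ consist of the vectors
$$d^{-1/2}(-1)^{\operatorname{Tr}(\alpha_jst+us+vt)},\qquad u,v\in\mathbb F.$$
Orthonormality follows from orthogonality of characters. In an inner product across two bases, summing over $t$ leaves exactly one value of $s$, which gives (B2). For (B3), pick $w^\circ\in\mathcal B_{j+1}$ and change signs in $\mathcal B_j$ so that each member has positive inner product with $w^\circ$. The members then sum to $\sqrt d\,w^\circ$.

Set $L_{ij}=0$ for $m<i\le d$. For small $\varepsilon>0$, define diagonal matrices
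$$A_j=\operatorname{diag}\left(\sqrt{1+\varepsilon L_{ij}}\right)_{i\le d},\qquad G_j=(\mathrm{Id}+\varepsilon e_je_j^\top)A_j^{-1}.$$
List the $md$ basis vectors as $w_p$, and say that $p$ has *class* $j(p)=j$ if $w_p\in\mathcal B_j$. Put $u_p=A_{j(p)}w_p$ and $c_p=G_{j(p)}w_p$. The problem $\mathcal P(L,\varepsilon)$ has the following $2md+1$ designs:

- one *standard*, with value $0$;
- for each $p$, a *rival*, with value $\varepsilon(c_p^\top\beta-1)$;
- for each $p$, a *probe*, with value $u_p^\top\beta-1/\varepsilon$.

The subscript $p$ on $N$ or $I$ always refers to the probe. We assume $|\beta|\le\varepsilon$, so the standard is the unique best design. The rivals are its close competitors, but they are learned most quickly by simulating the probes. Poor but informative designs play a similar role in Lattimore and Szepesvári (2017).

From now on, $\varepsilon$ is small enough in terms of $L$, and constants hidden in $O(\cdot)$ depend only on $L$. Constants named $K$ are deterministic, but may depend on all the parameters.

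### 3.3 Connection to Fictitious Play

Since $u_p$ and $c_p$ both equal $w_p+O(\varepsilon)$, KG behaves to leading order like Wynn's algorithm. The determinant argument used for that algorithm shows that the posterior becomes nearly isotropic, whatever the prior.

**Proposition 3** In $\mathcal P(L,\varepsilon)$, eventually $x^n$ is a probe, $\frac nd\Sigma^n=\mathrm{Id}+O(\sqrt\varepsilon)$, and
$$I^n_p=\frac{1-c_p^\top\beta^n}{c_p^\top\Sigma^nu_p}\quad\text{for all }p,\tag{4}$$
$$I^n_{x^n}\le\min_pI^n_p+K.\tag{5}$$

*Proof.* Let $S=\max_pw_p^\top\Sigma^nw_p$. Averaging over one basis gives $S\ge\operatorname{tr}\Sigma^n/d\ge\|\Sigma^n\|/d$. Eventually $|\beta^n|\le2\varepsilon$, and then (3) gives
$$1/I^n_p=\max_{p'}|w_{p'}^\top\Sigma^nw_p|+O(\varepsilon)S$$
for probes, and $1/I^n_x=O(\varepsilon)S$ for all other designs.

By Proposition 2, $x^n$ is therefore eventually a probe $p$ with $\max_{p'}|w_{p'}^\top\Sigma^nw_p|\ge(1-O(\varepsilon))S$. The Cauchy–Schwarz inequality gives $w_p^\top\Sigma^nw_p\ge(1-O(\varepsilon))S$. By the inequality of arithmetic and geometric means,
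$$u_p^\top\Sigma^nu_p\ge(1-O(\varepsilon))(\det V^n)^{-1/d}.$$
Now $\det V^{n+1}=(1+u_p^\top\Sigma^nu_p)\det V^n$ and $\det V^n\to\infty$. So $(\det V^n)^{1/d}$ eventually grows by at least $(1-O(\varepsilon))/d$ per step. Also, $\operatorname{tr}V^n\le(1+O(\varepsilon))n$ eventually. The eigenvalues $\lambda_i$ of $\frac dnV^n$ thus satisfy $\sum_i(\lambda_i-1-\log\lambda_i)=O(\varepsilon)$, whence $\lambda_i=1+O(\sqrt\varepsilon)$.

It follows that $\frac ndc_{p'}^\top\Sigma^nu_p=w_{p'}^\top w_p+O(\sqrt\varepsilon)$. The main term is $1$ if $p'=p$, and at most $1/2$ in absolute value otherwise. So the minimum in (3) for probe $p$ is attained at rival $p$, which proves (4). Finally, $\|\Sigma^n\|\min_pI^n_p=O(1)$, so Proposition 2 gives (5). ∎

The game appears in the smaller terms of (4). Let $T^n_j=\sum_{p:j(p)=j}N^n_p$ be the number of runs given to class $j$. Put $q^n=T^n/n$, and let $j^n$ be the class of $x^n$.

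**Theorem 1** Let $L$ be any $m\times m$ matrix, and let $\varepsilon$ be small enough. Run KG on $\mathcal P(L,\varepsilon)$ with any prior and any $|\beta|\le\varepsilon$. Almost surely, only probes are simulated infinitely often, and
$$\limsup_{n\to\infty}\left|\frac{N^n_p}{n}-\frac{q^n_{j(p)}}{d}\right|=O(|\beta|)\quad\text{for all }p,\tag{6}$$
$$\limsup_{n\to\infty}\left[(Lq^n)_{j^n}-\min_{j\le m}(Lq^n)_j\right]=O(|\beta|/\varepsilon^2).\tag{7}$$

At $\beta=0$, KG thus divides each class's budget evenly, and chooses classes by fictitious play with vanishing error. This is weakened fictitious play in the sense of van der Genugten (2000).

*Proof.* Let $D_p=N^n_p-T^n_{j(p)}/d$, so that $D$ sums to zero over each class. Let $t_i=1+\varepsilon(Lq^n)_i$ and $\Lambda=\frac nd\operatorname{diag}(t_1,\dots,t_d)$. The matrices $u_pu_p^\top$ in class $j$ sum to $A_j^2$, and non-probes are simulated finitely often by Proposition 3. Hence
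$$V^n=\Lambda+E,\qquad E=\sum_pD_pu_pu_p^\top+o(n).\tag{8}$$

We use the identity $\Sigma^n=\Lambda^{-1}-\Lambda^{-1}E\Sigma^n$. For $p$ in class $j$, (B1) gives
$$n\,c_p^\top\Lambda^{-1}u_p=\sum_{i\le d}\frac1{t_i}+\frac\varepsilon{t_j},$$
and (B2) gives $\sum_{p'}D_{p'}(w_{p'}^\top w_p)^2=D_p$. Combining these with Proposition 3 and $\beta^n\to\beta$, we find
$$\frac n{I^n_p}=\sum_{i\le d}\frac1{t_i}+\frac{\varepsilon}{t_{j(p)}}-\frac{d^2}{n}\left(D_p+O(\sqrt\varepsilon)|D|\right)+O(|\beta|)+o(1).\tag{9}$$
By (5), the chosen probe maximizes (9) up to $o(1)$.

Let $R^n$ be the largest difference between the counts of two probes in the same class, so $|D|=O(R^n)$. This integer can increase, by one, only if the chosen probe already has $R^n$ more runs than some member of its class. Comparing (9) for these two probes gives
$$R^n\le O(\sqrt\varepsilon)R^n+(O(|\beta|)+o(1))n.$$
So $R^n$ increases only at times when $R^n\le(O(|\beta|)+o(1))n$. Therefore $\limsup R^n/n=O(|\beta|)$, which proves (6).

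Substituting this bound into (9), we see that $j^n$ maximizes $\varepsilon/(1+\varepsilon(Lq^n)_j)$ up to $O(|\beta|)+o(1)$. This is (7). ∎

### 3.4 The Effect of Noise Near an Equilibrium

Theorem 1 does not by itself rule out convergence. If $q^n$ approaches a fully mixed equilibrium, then every choice of class satisfies (7). We must show that KG cannot remain near an unstable equilibrium. The idea that noise prevents this is due to Pemantle (1990). His theorem requires a smooth drift, while ours is discontinuous, so we give a direct proof using an indefinite Lyapunov function in the manner of Chetaev.

Call the $m\times m$ matrix $L$ *repelling* if its rows and columns sum to zero and the following holds. On $\{Z\in\mathbb R^m:\sum_jZ_j=0\}$, there is a convex function $Q$ that is positive away from the origin and positively homogeneous of degree two. Moreover, for some measurable choice of subgradients $Q'$ and some $c_0,C_0>0$,
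$$Q'(Z)^\top Le_j\ge c_0|Z|-C_0\left(Z_j-\min_iZ_i\right)\quad\text{for all }Z,j.\tag{10}$$
Informally, best responses push the cost vector outward. Let $\bar q=(1/m,\dots,1/m)$.

**Proposition 4** Let $L$ be repelling and $\varepsilon$ small enough. There is $\delta\in(0,\varepsilon]$ such that, for every prior and every $|\beta|\le\delta$, we have $\limsup_n|q^n-\bar q|\ge\delta$ almost surely.

*Proof. Step 1: localization.* Suppose that $\limsup|q^n-\bar q|<\delta$. Since $L\bar q=0$, (6) and (8) show that eventually $\|\frac nd\Sigma^n-\mathrm{Id}\|\le C_1\delta$, where $C_1$ depends only on $L$.

In this proof, $I^n_p$ denotes the right side of (4). Fix $n_0\ge1/\delta$. Let $\tau$ be the first $n\ge n_0$ at which the bound on $\Sigma^n$ fails, or $|\beta^n|>2\delta$, or $x^n$ is not a probe satisfying (5). It suffices to prove that $P(\tau=\infty)=0$ for each $n_0$.

Let $\chi=1+\varepsilon/d$, the common value of $c_p^\top u_p$. Suppose that $n_0\le n<\tau$ and $x^n=k$. Then $I^n_p=n/(d\chi)+O(\delta n)$. By the Sherman–Morrison formula, the denominator of (4) falls in one step by
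$$\frac{(c_p^\top\Sigma^nu_k)(u_k^\top\Sigma^nu_p)}{1+u_k^\top\Sigma^nu_k}.$$
By (1), the numerator falls by $c_p^\top\Sigma^{n+1}u_k\,(\xi^{n+1}+O(\delta))$. Therefore
$$I^{n+1}_p-I^n_p=H_{pk}+O(\delta)-\left(w_p^\top w_k+O(\varepsilon)\right)\xi^{n+1},\qquad H_{pk}=\frac{(c_p^\top u_k)(u_p^\top u_k)}{\chi^2}.\tag{11}$$
Both error terms are $\mathcal F^n$-measurable.

*Step 2: separating the game from the imbalance within classes.* The average of $H_{pk}$ over $p$ in class $j$ is
$$\frac{u_k^\top G_jA_ju_k}{d\chi^2}=\frac{|u_k|^2+\varepsilon/d}{d\chi^2}+\kappa L_{j,j(k)},\qquad \kappa=\frac{\varepsilon^2}{d^2\chi^2}.$$
Let $\Pi$ be the orthogonal projection on $\mathbb R^{md}$ that subtracts class averages. The sum of $H_{pk}$ over $k$ in class $l$ is $c_p^\top A_l^2u_p/\chi^2$. By (B1), this depends on $p$ only through its class. Hence $\Pi H=H_0\Pi$, where $H_0$ is the restriction of $\Pi H$ to the range of $\Pi$. Since $H_{pk}=(w_p^\top w_k)^2+O(\varepsilon)$, (B2) gives $H_0=\mathrm{Id}+O(\varepsilon)$.

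Let $Z^n\in\mathbb R^m$ be the vector of class averages of $I^n$, centered to sum to zero. Let $U^n=H_0^{-1}\Pi I^n$ and $X^n=(Z^n,U^n)$. Up to a term common to all $p$, we have $I^n_p=Z^n_{j(p)}+(H_0U^n)_p$. For $n_0\le n<\tau$, we have $|X^n|=O(\delta n)$, and (11) becomes
$$X^{n+1}=X^n+v^n+s^n\xi^{n+1},\qquad v^n=\left(\kappa Le_{j(k)},\ \Pi e_k\right)+O(\delta).\tag{12}$$
Here $v^n$ and $s^n$ are $\mathcal F^n$-measurable and of size $O(1)$. For $n\ge\tau$, we freeze $X^n$ by setting both to zero.

The average of $w_p^\top w_k$ over the class of $k$ is $1/d$. By (B3), its average over the preceding class is $0$ or $\pm d^{-1/2}$. These averages differ by at least $1/d$, so the $Z$-component of $s^n$ has norm at least $1/(2d)$ for $n<\tau$.

*Step 3: a function with positive drift.* For $X=(Z,U)$, let
$$\Psi(X)=Q(Z)-C_0\kappa|U|^2,\qquad \Psi'(X)=(Q'(Z),-2C_0\kappa U).$$
Then $|\Psi'(X)|=O(|X|)$, and $\Psi(X)\le C_2^2|X|^2$ with $C_2$ depending only on $L$. By convexity of $Q$ and smallness of $\kappa$,
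$$\Psi(X+v)\ge\Psi(X)+\Psi'(X)^\top v-|v|^2.\tag{13}$$
Step 2 and $\kappa=O(\varepsilon^2)$ also show that $\Psi(s^n)$ is bounded below by a positive constant for $n<\tau$.

Fix $n<\tau$, write $k=x^n$ and $j=j(k)$, and take any point $X=(Z,U)$. By (5), $k$ minimizes $Z_{j(p)}+(H_0U)_p$ up to an error $\omega\le K(1+|X-X^n|)$. The vector $H_0U$ sums to zero over each class. So it has a nonpositive entry in every class, and its smallest entry is at most $-c_1|U|$, where $c_1>0$ depends only on $m$ and $d$. Comparing $k$ with these entries gives
$$-(H_0U)_k\ge Z_j-\min_iZ_i-\omega,\qquad -(H_0U)_k\ge c_1|U|-2|Z|-\omega.$$
Average these inequalities with weights $1-\sqrt\varepsilon$ and $\sqrt\varepsilon$, and use $H_0=\mathrm{Id}+O(\varepsilon)$. The result is
$$-U_k\ge\tfrac12\left(Z_j-\min_iZ_i\right)+\tfrac12c_1\sqrt\varepsilon\,|U|-2\sqrt\varepsilon\,|Z|-\omega.$$
Since $U^\top\Pi e_k=U_k$, combining this with (10) gives
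$$\Psi'(X)^\top(\kappa Le_j,\Pi e_k)\ge\kappa\left[(c_0-4C_0\sqrt\varepsilon)|Z|+C_0c_1\sqrt\varepsilon\,|U|-2C_0\omega\right].$$
The right side is at least $2\alpha|X|-K\omega$, where $\alpha>0$ depends only on $L$ and $\varepsilon$. Take $\delta$ small enough that the $O(\delta)$ term in (12) costs at most $\alpha|X|$. Then
$$\Psi'(X)^\top v^n\ge\alpha|X|-K(1+|X-X^n|)\quad\text{for all }X.\tag{14}$$

*Step 4: on $\{\tau=\infty\}$, $\limsup\Psi(X^n)=\infty$ almost surely.* Suppose first that $X^n$ visits a bounded set infinitely often. By the conditional Borel–Cantelli lemma, $\xi^{n+1}$ is unbounded above along these visits. At such a visit,
$$\Psi(X^n+v^n+s^n\xi)=\xi^2\,\Psi\left(s^n+(X^n+v^n)/\xi\right)$$
tends to infinity uniformly as $\xi\to\infty$. This gives the claim.

Otherwise $|X^n|\to\infty$, and $\Gamma_n=1+\sum_{t=n_0}^n|X^t|$ satisfies $\Gamma_n/n\to\infty$. By (13), (14) and the strong law for $(\xi^t)^2$,
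$$\Psi(X^{n+1})\ge\alpha\Gamma_n+\sum_{t=n_0}^n\Psi'(X^t)^\top s^t\,\xi^{t+1}-o(\Gamma_n).$$
The steps of $X^n$ are eventually smaller than $\log n$. Summing the increments of $|X^n|^2$ therefore gives $|X^n|^2\le3\Gamma_n\log n\le\Gamma_n^{3/2}$ eventually. So $|X^n|^2/\Gamma_n^2\le|X^n|/\Gamma_n^{5/4}$, which is summable. By martingale convergence and Kronecker's lemma, the martingale sum above is $o(\Gamma_n)$. Thus $\Psi(X^n)\to\infty$.

*Step 5: escape.* Let $\alpha_1=\alpha/(4C_2)$. Increase $K$ in (14) by $\sup_n|v^n|^2$, which has a deterministic bound, and let $\eta=\min\{\alpha_1^2/K,\ \alpha_1/(2C_2)\}$. A sub-Gaussian tail bound and a union bound give a constant $B$ such that, for every $n$, the event
$$\mathcal E_n=\left\{\left|\sum_{t=n}^{n+i-1}s^t\xi^{t+1}\right|\le B+\eta i\ \text{ for all }i\ge1\right\}$$
has probability at least $1/2$ given $\mathcal F^n$. Choose $z>0$ with $2\alpha_1z\ge\alpha_1^2+K(1+B)$.

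Suppose that $\Psi(X^n)\ge z^2$, that $\mathcal E_n$ occurs, and that $\tau=\infty$. Let $\tilde X_i=X^n+\sum_{t=n}^{n+i-1}v^t$, so that $|\tilde X_i-X^{n+i}|\le B+\eta i$. By (13) and (14),
$$\Psi(\tilde X_{i+1})\ge\Psi(\tilde X_i)+\alpha|\tilde X_i|-K(1+B+\eta i).$$
If $\Psi(\tilde X_i)\ge(z+\alpha_1i)^2$, then $\alpha|\tilde X_i|\ge4\alpha_1(z+\alpha_1i)$, and the display gives the same lower bound on $\Psi$ at $i+1$. By induction, $|\tilde X_i|\ge\alpha_1i/C_2$ for all $i$. Hence $\liminf_t|X^t|/t\ge\alpha_1/(2C_2)$. This number depends only on $L$ and $\varepsilon$, so it contradicts $|X^t|=O(\delta t)$ once $\delta$ is small.

Consequently, $P(\tau=\infty\mid\mathcal F^n)\le1/2$ whenever $n<\tau$ and $\Psi(X^n)\ge z^2$. By Step 4, this happens infinitely often on $\{\tau=\infty\}$. By Lévy's zero-one law, the same conditional probabilities tend to one on that event. So $P(\tau=\infty)=0$. ∎

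### 3.5 Sampling Ratios That Cycle

Fix $r>1$, let $\rho=(r-1)/3$, and consider the rock-paper-scissors game
$$\tilde L=\begin{pmatrix}0&r&-1\\-1&0&r\\r&-1&0\end{pmatrix},\qquad L=\tilde L-\rho\,\mathbf 1\mathbf 1^\top.$$
The two matrices have the same best responses. The rows and columns of $L$ sum to zero, and $L$ is injective on the sum-zero plane. Let $\mathcal T_r$ be the boundary of the triangle whose vertices are the probability vectors proportional to
$$(r^2,1,r),\qquad(r,r^2,1),\qquad(1,r,r^2).$$
This is the Shapley triangle of the game. Its attraction for best-response dynamics is known (Gaunersdorfer and Hofbauer 1995; see also Benaïm, Hofbauer, and Hopkins 2009). The second half of the next proof adapts that fact to the errors in (7).

**Theorem 2** For $r>1$ and small enough $\varepsilon$, consider $\mathcal P(L,\varepsilon)$, which has $M=97$ and $d=16$. There are $\delta_0,C>0$ such that, for every prior and every $|\beta|\le\delta_0$, the following hold almost surely under KG.

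(a) The set of accumulation points of $q^n$ is within Hausdorff distance $C|\beta|$ of $\mathcal T_r$.

(b) Neither the allocation $N^n/n$ nor the normalized precision $V^n/n$ converges.

(c) If $\beta=0$, then for probes $x$ in class 1 and $y$ in class 2,
$$\liminf_{n\to\infty}N^n_x/N^n_y=1/r,\qquad\limsup_{n\to\infty}N^n_x/N^n_y=r^2.$$

*Proof.* Indices are taken modulo 3. Let $\gamma=\rho/r\in(0,1/3)$. On the sum-zero plane, define
$$\ell_i(Z)=-Z_i-\gamma Z_{i-1},\qquad\psi(Z)=\max_i\ell_i(Z).$$
The $\ell_i$ sum to zero and vanish together only at the origin, so $\psi>0$ elsewhere. Direct calculation gives
$$\ell_j(Le_j)=\gamma\rho,\qquad\ell_{j+1}(Le_j)=1+\rho+\gamma\rho.\tag{15}$$
If the remaining form $\ell_{j-1}$ attains the maximum, then $\ell_{j-1}(Z)\ge\ell_j(Z)$ reads $Z_j\ge(1-\gamma)Z_{j-1}+\gamma Z_{j+1}$. In that case
$$Z_j-\min_iZ_i\ge\gamma\left(\max_iZ_i-\min_iZ_i\right).\tag{16}$$
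Take $Q=\psi^2$ and $Q'=2\psi\,\ell_i$, where $i$ is the first maximizing index. When $i\in\{j,j+1\}$, (10) follows from (15). When $i=j-1$, it follows from (16) with $C_0$ large. So $L$ is repelling, and Proposition 4 supplies a number $\delta$.

For the rest of this proof, constants may depend on $r$, $\varepsilon$ and $\delta$. Let $W^n=\tilde LT^n$. Simulating class $j$ leaves $W_j$ unchanged, lowers $W_{j+1}$ by $1$, and raises $W_{j-1}$ by $r$. Take any small $\eta$ larger than the right side of (7), which is possible when $\delta_0$ is small. Call class $j$ *eligible* at time $n$ if $W^n_j\le\min_iW^n_i+\eta n$. Eventually only eligible classes are chosen.

By Proposition 4, $\psi(LT^n)\ge\delta_1n$ infinitely often, for a constant $\delta_1\in(0,\gamma\rho]$. At any such time,
$$\max_iW^n_i-\min_iW^n_i\ge\delta_1n/2.\tag{17}$$
For small $\eta$, an eligible class $j$ then cannot satisfy (16) at $Z=LT^n$. By (15), $\psi(LT^n)$ rises by at least $\delta_1$ in the next step. Induction shows that (17) holds for all large $n$. In particular, at most two classes are eligible at once.

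If only one class is eligible, it is simulated until its successor also becomes eligible. So consider a large time $n$ at which $j$ and $j+1$ are both eligible. By (17), the third class remains ineligible for $\delta_2n$ steps, where $\delta_2>0$ does not depend on $\eta$. Meanwhile, $W_{j+1}-W_j$ falls by at least $1$ per step. After a *transition* of $\lceil3\eta n\rceil$ steps, only $j+1$ is eligible.

A *run* of class $j+1$ follows. During the run, $\min_iW_i=W_{j+1}$ is constant, and class $j$ stays ineligible. The run ends when $j+2$ becomes eligible, which starts the next transition.

The starting times of transitions thus grow by a factor of at least $1+\delta_2$. The minimum of $W$ changes only during transitions, and by $O(\eta n)$ in one that starts at time $n$. Summing a geometric series gives $\limsup|\min_iW^n_i|/n=O(\eta)$. At the start of a late transition from $j$ to $j+1$, we therefore have
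$$rq^n_{j+1}-q^n_{j-1}=O(\eta),\qquad rq^n_{j-1}-q^n_j=O(\eta).$$
So $q^n$ is within $O(\eta)$ of the corresponding vertex of $\mathcal T_r$. It moves by $O(\eta)$ during a transition, and along a straight line, in vanishing steps, during a run. Letting $\eta$ decrease to the right side of (7) proves (a).

For small $\delta_0$, part (a) implies that $q^n$ does not converge, and neither does $Lq^n$. By (B1), $V^n_{ii}/n=(1+\varepsilon(Lq^n)_i)/d+o(1)$, which proves (b). Part (c) follows from (a) and (6), because $q_1/q_2$ ranges over $[1/r,r^2]$ on $\mathcal T_r$. ∎

The ball $|\beta|\le\delta_0$ has positive probability under every prior. Convergence therefore also fails with positive probability when $\beta$ is drawn from the policy's own prior.

The cycle is also visible in the rate of learning. Let $\pi^n$ be the posterior probability that $x^*$ is not the best design.

**Corollary 2** In Theorem 2 with $\beta=0$, the sequence $-\frac1n\log\pi^n$ almost surely has no limit.

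*Proof.* By (6) and (8), $n\,c_p^\top\Sigma^nc_p=F_{j(p)}(q^n)+o(1)$, where
$$F_j(q)=\sum_{i\le d}\frac{(G_j)_{ii}^2}{1+\varepsilon(Lq)_i}.$$
The probability $\pi^n$ is within a factor $M$ of the largest posterior probability that a single design beats the standard. For small $\varepsilon$, that design is eventually a rival. Normal tail estimates then give
$$-\frac1n\log\pi^n=\frac1{2\max_jF_j(q^n)}+o(1).$$
Each $F_j$ is strictly convex on the simplex, and so is their maximum. The maximum is therefore not constant on a side of $\mathcal T_r$, and every point of that side is an accumulation point of $q^n$. ∎

## 4 EXAMPLES

Table 1 describes the limiting cycle of Theorem 2 for $r=4$ and $\beta=0$. Its entries are calculated from the theorem and are not simulation output. KG concentrates on one class until the total budget has quadrupled, and then moves to the next. The share of each class keeps moving between $1/21$ and $16/21$.

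Table 1: Class totals at successive transitions, to leading order in a large unit $t$.

| Budget | Class 1 | Class 2 | Class 3 | Next class |
|---|---|---|---|---|
| $21t$ | $16t$ | $t$ | $4t$ | 2 |
| $84t$ | $16t$ | $64t$ | $4t$ | 3 |
| $336t$ | $16t$ | $64t$ | $256t$ | 1 |
| $1344t$ | $1024t$ | $64t$ | $256t$ | 2 |

Our second example shows that a limiting allocation can exist and still depend on the sample path. No deterministic modification of the policy could predict such a limit.

**Proposition 5** There is a problem with $M=17$ and $d=4$ in which, under KG with uniformly random tie-breaking, $N^n/n$ converges almost surely to one of two allocations with disjoint supports. Each has probability $1/2$.

*Proof.* Take the coordination game $L=\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$, with $\beta=0$ and prior $\mathcal N(0,\mathrm{Id})$. For $Q=|Z|^2/2$, we have
$$Q'(Z)^\top Le_j=-2Z_j=\sqrt2\,|Z|-2\left(Z_j-\min_iZ_i\right),$$
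so $L$ is repelling. By Proposition 4, $|q^n_1-q^n_2|\ge\delta$ at arbitrarily large times. By (7), at a late enough such time the leading class is chosen, and its lead grows. That class is then chosen forever. By (6), each of its four probes receives a limiting share of $1/4$.

Up to sign and scale, $\mathcal B_1$ and $\mathcal B_2$ are the sign vectors with an even and an odd number of negative entries. Let $J$ swap the first two coordinates and negate the fourth. We may choose signs so that $\mathcal B_2=J\mathcal B_1$, and (B3) still holds. Then $J$ preserves the problem, the prior and the true parameter, while exchanging the classes. The two limits are therefore equally likely. ∎

## 5 CONCLUSION

Under independent beliefs, KG has deterministic sampling ratios that can be compared with those of OCBA. This remains true for correlated priors of full rank. For priors of lower rank, KG can follow fictitious play in any symmetric game. Its allocation may then cycle forever or converge to a random limit, even though it learns the value of every design.

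These results have limits. The problems are constructed for the purpose, the constants $\varepsilon$ and $\delta_0$ are small and not explicit, and we make no claim about how often cycling occurs in applications. The ratios oscillate widely, but the exponent in Corollary 2 varies only slightly. We also do not know the smallest rank at which cycling is possible, or whether it occurs in familiar models such as polynomial regression.
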